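# The Exact Stability–Selectivity Trade-off of Non Commutative Filters and Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the smallest stability constant with which a prescribed frequency response can be implemented in a non commutative convolutional model. Stability is measured in the Frobenius norm, against additive and relative deformations of the shift operators. A unitary change of basis is itself a deformation, and so gives a lower bound on the constant. We prove that this is the only obstruction: the bound is approached by polynomial filters that are stable at all shift operators of all dimensions. This is a Kirszbraun extension theorem for non commutative polynomials, with no loss in the constant, and it holds in every tracial von Neumann algebra. In finite dimensions the optimal constant is found from an eigenvalue problem on pairs of matrix frequencies. For convolutions on a finitely generated group, the trade-off disappears exactly when the group has Kazhdan's property (T). We also find the optimal constant for multigraph neural networks under additive deformations of multigraphs of any bounded size. It is given by the same formula, with permutations in place of unitaries.

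## I. Introduction

A convolutional architecture should separate signals that differ, and it should tolerate errors in the description of their domain. A standard explanation for the success of convolutional neural networks is that these demands conflict for linear filters, and that pointwise nonlinearities ease the conflict. It was developed for Euclidean signals in [2] and for graphs in [3]. It was then extended to commutative models in [4], using algebraic signal processing [5].

For a single self-adjoint shift the conflict is easy to quantify. A filter with Frobenius Lipschitz constant $L$ has responses satisfying $|h(\lambda)-h(\mu)|\le L|\lambda-\mu|$. Conversely, such responses extend to an $L$-Lipschitz function on the line, and that function is $L$-Lipschitz on Hermitian matrices of every size [6].

Parada-Mayorga, Butler and Ribeiro [1] brought this program to non commutative models, which include multigraphs and groups. There the frequencies are tuples of matrices and the responses are matrices. They argue that a trade-off persists, that it is governed by matrices of low dimension, and that nonlinearities compensate for it. Their estimates are upper bounds for a filter that is already given. They do not tell us which responses a stable filter can have, or how much a network gains. Interpolating the responses is easy, but an arbitrary interpolant may be very sensitive to deformations that couple different frequencies or move away from them. This paper answers both questions. For filters, our contributions are the following.

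**(C1)** We prove that a response is a limit of responses of $L$-stable filters if and only if it changes by at most $L$ times the size of the deformation under every unitary change of basis (Theorem 1). This covers additive and relative deformations, in finite and infinite dimensions.

**(C2)** In finite dimensions we obtain exact interpolation, and a formula for the optimal constant that involves two frequencies at a time (Theorem 2). A Kirszbraun theorem for arbitrary sets of matrix frequencies follows (Corollary 1).

**(C3)** We show that all convolutions of norm at most one on a finitely generated group can be approximated with a common stability constant if and only if the group has property (T) (Corollary 2). Thus non commutativity can remove the trade-off altogether.

Pointwise nonlinearities do not commute with general changes of basis, but they commute with relabelings of the nodes. Our last contribution shows that this difference accounts for all that they gain.

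**(C4)** For multigraph neural networks, the optimal constant is obtained by replacing unitaries with permutations (Theorem 3). For multigraphs with integer weights it has a bound that involves no spectral gap (Corollary 3).

The commutative prototype of (C1) is Kirszbraun's theorem [8], for which [9] gives an explicit formula. It was recently used to prove universality of 1-Lipschitz networks on Euclidean space [10], [11]. The construction of Murari, Furuya and Schönlieb [11], which averages the iterates of a method for a quadratic program, is the closest to ours. Those results concern one Euclidean space at a time, whereas we need a single polynomial for all dimensions. Interpolation by non commutative functions under a bound on the supremum norm is treated in [12]. Our invariant is defined through couplings in the sense of [13], and Jekel and Landry [14] study an operator norm seminorm defined in a similar way. Exact intertwiners between signal models are studied in [15], and the discriminability of single layer graph networks in [7].

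## II. Non Commutative Filters and Their Frequency Responses

An algebraic signal model is a triplet $(\mathcal A,\mathcal M,\rho)$, in which $\rho$ represents the algebra of filters $\mathcal A$ on the signal space $\mathcal M$. We take $\mathcal A$ to be the complex polynomials in $m$ non commuting self-adjoint variables $t_i$. The shifts $S_i=\rho(t_i)$ are self-adjoint with operator norm at most one, and we call $S=(S_1,\dots,S_m)$ a *shift tuple*. A shift that is not self-adjoint is represented by its real and imaginary parts. A *filter* is a finite bank $p=(p_l)$ of self-adjoint polynomials.

To include infinite dimensional models, we place the shifts in an algebra with a trace.

**Definition 1.** A *tracial algebra* is a von Neumann algebra $\mathcal N$ with a faithful normal finite trace $\tau$. For a tuple $X$ in $\mathcal N$ we write $\|X\|_2^2=\sum_i\tau(X_i^*X_i)$. An *extension* of $\mathcal N$ is a tracial algebra that contains $\mathcal N$ with the same unit and the same trace.

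For a multigraph on $N$ nodes, $\mathcal N=\mathbb C^{N\times N}$ and $\|\cdot\|_2$ is the Frobenius norm. It measures the root mean square output for a white input. We write $\|\cdot\|$ for the operator norm. Commutators, conjugations and direct sums act on tuples componentwise.

**Definition 2.** A *frequency* is a shift tuple of matrices with no nontrivial common invariant subspace.

Every shift tuple of matrices is unitarily equivalent to a direct sum of copies of pairwise inequivalent frequencies $\Lambda_1,\dots,\Lambda_q$. A filter acts on the corresponding Fourier components through its *responses* $p(\Lambda_a)$ [1, Thm. 1]. By Wedderburn's theorem, every choice of Hermitian responses is realized by some filter. The question is how stable that filter can be.

## III. Perturbation Model

Fix $\beta\ge0$. We describe a deformation of a shift tuple $S$ into a shift tuple $\tilde S$ by
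$$\tilde S_i=S_i+T_{0,i}+T_{1,i}S_i+\tilde S_iT_{2,i}.\tag{1}$$
The additive and relative model of [1] is the case $T_2=0$. The last term makes the model symmetric in $S$ and $\tilde S$. The *size* $D(S,\tilde S)$ of the deformation is defined by
$$D(S,\tilde S)^2=\inf\Big\{\|T_0\|_2^2+\beta^{-1}\big(\|T_1\|_2^2+\|T_2\|_2^2\big)\Big\},$$
with the infimum over all solutions of (1) in $L^2(\mathcal N)$. For $\beta=0$ we require $T_1=T_2=0$, so that $D=\|\tilde S-S\|_2$.

**Definition 3.** A filter $p$ is *$L$-stable* if
$$\|p(X)-p(Y)\|_2\le L\,D(X,Y)$$
for all shift tuples $X,Y$ in every tracial algebra. The least such $L$ is denoted by $\operatorname{Lip}(p)$.

This bound is global and has no second order remainder. For matrices it implies a bound of the kind considered in [1] whenever $\|T_{r,i}\|_2\le\delta\|T_{r,i}\|$, as is assumed there. A bound $L_0\|T_0\|_2+L_1(\|T_1\|_2+\|T_2\|_2)$ with two constants is equivalent, up to a factor $\sqrt3$, to $L_0$-stability with $\beta=(L_0/L_1)^2$.

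We now compute $D$. For self-adjoint $X,Y\in\mathcal N$, left multiplication by $Y$ commutes with right multiplication by $X$ on $L^2(\mathcal N)$. Their joint spectral measure at the vector $1$ is a positive measure $\nu_{Y,X}$ with $\int f(s)g(t)\,d\nu_{Y,X}=\tau(f(Y)g(X))$. For real continuous $f,g$ this gives the classical identity (cf. [6])
$$\langle f(Y)-f(X),\,g(Y)-g(X)\rangle=\int\big(f(s)-f(t)\big)\big(g(s)-g(t)\big)\,d\nu_{Y,X}.\tag{2}$$

**Lemma 1.** *For shift tuples $X,Y$ in a tracial algebra,*
$$D(X,Y)^2=\sum_i\int d(s,t)^2\,d\nu_{Y_i,X_i},\qquad d(s,t)=\frac{|s-t|}{\sqrt{1+\beta(s^2+t^2)}}.\tag{3}$$
*For every $\varepsilon\in(0,1)$ there is a finite vector $\psi=(\psi_j)$ of real polynomials with $(1-\varepsilon)d(s,t)\le|\psi(s)-\psi(t)|\le d(s,t)$ on $[-1,1]^2$. Consequently the filter $\Psi(X)=(\psi_j(X_i))_{i,j}$ satisfies*
$$(1-\varepsilon)D(X,Y)\le\|\Psi(X)-\Psi(Y)\|_2\le D(X,Y).\tag{4}$$

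*Proof.* See Appendix A. ∎

Thus a fixed filter bank turns relative deformations into additive ones. Notice also that $D\ge(1+2\beta)^{-1/2}\|X-Y\|_2$, so every filter has $\operatorname{Lip}(p)<\infty$.

## IV. Stability Theorems

If $p(S)=H$ and $U$ is unitary, then $p(USU^*)=UHU^*$. No choice of $p$ can alter the effect of this deformation, which leads to the following quantity.

**Definition 4.** For a shift tuple $S$ and a self-adjoint tuple $H$ in $\mathcal N$, let
$$\kappa(S,H)=\sup_U\frac{\|UHU^*-H\|_2}{D(S,USU^*)},$$
where $U$ runs over the unitaries of all extensions of $\mathcal N$. In all such ratios, $0/0=0$ and $c/0=\infty$ for $c>0$.

Our main theorem states that no other deformation has to be taken into account.

**Theorem 1.** *Let $S$ be a shift tuple and $H$ a self-adjoint tuple in a tracial algebra, and let $L>0$. The following are equivalent.*

1. *$\kappa(S,H)\le L$.*
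2. *For every $\varepsilon>0$ there is an $L$-stable filter $p$ with $\|p(S)-H\|_2\le\varepsilon$.*

*Proof.* See Appendices B and C. ∎

The first condition involves only rotated copies of the nominal model. The second gives a guarantee at all shift tuples, including those of other dimensions and those that violate the algebraic relations satisfied by $S$.

In finite dimensions no extensions are needed. Let $E_{a,i}(s)$ be the spectral projection of the $i$th matrix of $\Lambda_a$ at the eigenvalue $s$. For a complex matrix $V$ mapping the space of $\Lambda_b$ to that of $\Lambda_a$, put
$$\mathcal E_{ab}(V)=\sum_i\sum_{s,t}d(s,t)^2\,\|E_{a,i}(s)VE_{b,i}(t)\|_2^2.\tag{5}$$
For $\beta=0$ this equals $\|\Lambda_aV-V\Lambda_b\|_2^2$.

**Theorem 2.** *Let $\Lambda_1,\dots,\Lambda_q$ be pairwise inequivalent frequencies, and let $\hat H_1,\dots,\hat H_q$ be tuples of Hermitian matrices of the corresponding sizes, all of the same length. Then*
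$$\inf\big\{\operatorname{Lip}(p):p(\Lambda_a)=\hat H_a\text{ for all }a\big\}=\max_{a,b}\,\sup_V\frac{\|\hat H_aV-V\hat H_b\|_2}{\mathcal E_{ab}(V)^{1/2}}.\tag{6}$$
*The infimum is the same if stability is required only for arbitrarily small matrix deformations of $\bigoplus_a\Lambda_a$.*

*Proof.* See Appendix C. ∎

The square of each supremum in (6) is the largest generalized eigenvalue of two explicit quadratic forms. For example, the optimal constant for passing some frequencies and blocking the others is $1/\min\Delta_{ab}$. Here $a$ runs over the pass band, $b$ over the stop band, and
$$\Delta_{ab}=\min_{\|V\|_2=1}\mathcal E_{ab}(V)^{1/2}.$$
The resolution between two frequencies is therefore a version for tuples of Stewart's separation of two matrices [20].

**Example 1.** Let $\Lambda_\pm=\pm(\sigma_x,\sigma_y,\sigma_z)$ be built from the Pauli matrices, and let $\beta=0$. Each shift has the same eigenvalues in both frequencies. The form $\mathcal E_{+-}$ is diagonal in the Pauli basis, with eigenvalues $12,4,4,4$. Hence the optimal constant for passing one frequency and blocking the other is $1/2$.

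**Remark 1.** Pairs of frequencies cannot be ignored. Let $S_1=\sigma_z$, $S_2=0$ and $p=\mathrm i(t_1t_2-t_2t_1)$. Both frequencies are scalar and $p$ vanishes on all scalars. Yet replacing $S_2$ by $\varepsilon\sigma_x$ changes $p(S)$ by an operator of norm $2\varepsilon$. Thus Theorem 3 of [1] does not hold if, as stated there, its hypotheses are imposed only on matrices of the size of the largest frequency. We do not use that theorem.

Theorem 2 extends to infinite sets of frequencies of unbounded size.

**Corollary 1.** *Let $(\Lambda_a)$ be any nonempty family of pairwise inequivalent frequencies, with Hermitian responses $\hat H_a$, and let $L>0$. Suppose that $\|\hat H_aV-V\hat H_b\|_2^2\le L^2\mathcal E_{ab}(V)$ for all $a,b,V$. Then some sequence of $L$-stable filters converges at every shift tuple of matrices, and its limit takes the value $\hat H_a$ at each $\Lambda_a$.*

*Proof.* See Appendix C. ∎

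### A. Group Convolutions

Let $G$ be a nontrivial discrete group generated by $g_1,\dots,g_k$, with regular representation $\lambda$. The bounded left convolutions on $\ell^2(G)$ form a tracial algebra $\mathcal N$. Let $S$ consist of the real and imaginary parts of the $\lambda(g_j)$, and let $\beta=0$. For $h\in\mathcal N$ write $\kappa(h)=\kappa(S,(\operatorname{Re}h,\operatorname{Im}h))$. Put
$$\gamma=\inf\sum_j\|\pi(g_j)\xi-\xi\|^2,$$
where $\pi$ runs over the unitary representations without nonzero invariant vectors and $\xi$ over their unit vectors. The group has property (T) exactly when $\gamma>0$ [21]. For a finite group, $\gamma$ is the spectral gap of the Laplacian of its Cayley graph.

**Corollary 2.** *We have*
$$\sqrt{2/\gamma}\ \le\ \sup_{\|h\|\le1}\kappa(h)\ \le\ 2/\sqrt\gamma .$$
*In particular, there is an $L$ such that every convolution of norm at most one is a $\|\cdot\|_2$-limit of responses $p(S)$ of $L$-stable filters if and only if $G$ has property (T).*

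*Proof.* See Appendix C. ∎

For abelian groups of order $N$ with $k$ fixed, the pigeonhole principle applied to the characters gives $\gamma=O(N^{-2/k})$. Full selectivity then costs at least a multiple of $N^{1/k}$. For the groups $SL_3(\mathbb Z/n\mathbb Z)$ with the elementary generators it costs a constant independent of $n$, because $SL_3(\mathbb Z)$ has property (T).

### B. Multigraph Neural Networks

We now take real symmetric shifts and $\beta=0$. A *network* $\Phi(X,x)$ has one input feature $x$, one output feature, and finitely many layers
$$x_\ell^f=\eta_\ell^f\Big(\sum_gp_\ell^{gf}(X)\,x_{\ell-1}^g\Big).$$
The $p_\ell^{gf}$ are real non commutative polynomials. Each $\eta_\ell^f:\mathbb R\to\mathbb R$ is Lipschitz, vanishes at zero, and is applied node by node. These are the multigraph networks of [1], without pooling and with a nonlinearity that may depend on the feature.

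Let $x$ be a standard Gaussian vector and write $\|y\|_{\rm rms}^2=\mathbb E\|y\|^2$. We call $\Phi$ *$(L,n)$-stable* if
$$\|\Phi(X,x)-\Phi(Y,x)\|_{\rm rms}\le L\|X-Y\|_2$$
for all real shift tuples $X,Y$ on a common set of at most $n$ nodes. For a linear filter the left side is $\|p(X)-p(Y)\|_2$, so filters and networks are measured in the same way. Define
$$\kappa_{\rm perm}(S,H)=\sup_{k\ge1}\ \max_P\frac{\|[H^{\oplus k},P]\|_2}{\|[S^{\oplus k},P]\|_2},\tag{7}$$
where $P$ runs over the permutation matrices of size $kN$.

**Theorem 3.** *Let $S$ be a real shift tuple on $N$ nodes, let $H\in\mathbb R^{N\times N}$, and let $L>0$. The following are equivalent.*

1. *$\kappa_{\rm perm}(S,H)\le L$.*
2. *For every $n$ and $\varepsilon>0$ there is an $(L,n)$-stable network with $\|\Phi(S,x)-Hx\|_{\rm rms}\le\varepsilon$.*

*Proof.* See Appendix D. ∎

Rotations can be arbitrarily small, and can mix eigenvectors with nearly equal eigenvalues. A permutation either preserves a multigraph or changes the weight of an edge. This has the following consequence.

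**Corollary 3.** *If all entries of $S$ are integer multiples of $w>0$ and $H$ is a real polynomial in $S$, then $\kappa_{\rm perm}(S,H)\le2\|H\|_2/w$.*

*Proof.* See Appendix D. ∎

**Example 2.** Let $S$ be half the adjacency matrix of the path on $N\ge2$ nodes, and let $H$ be the projection onto its top eigenvector. Rotating the top two eigenvectors shows that a filter with this response has constant at least
$$\Big(\cos\frac{\pi}{N+1}-\cos\frac{2\pi}{N+1}\Big)^{-1}\ge\frac{2(N+1)^2}{3\pi^2}.$$
Networks approximate the same linear map, to any accuracy, with constant $4$.

## V. Discussion and Conclusions

The three claims of [1] recalled in the introduction now have precise forms. The trade-off for filters is measured by $\kappa$. For the best filter with given responses, it is governed by matrices of low dimension through (6). The gain from pointwise nonlinearities is the passage from $\kappa$ to $\kappa_{\rm perm}$. For both architectures, the only unavoidable sensitivity is the one forced by equivariance.

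The optimality statements concern the norm $\|\cdot\|_2$, and we do not treat deformations that are bounded only in operator norm. The constructions give no useful bound on the degree of the filter or the size of the network. Finally, the network in Theorem 3 depends on $n$, whereas one filter in Theorem 1 serves all dimensions. We do not know whether one network can serve all $n$ with the same constant.

## Appendix A. Proof of Lemma 1

The case $\beta=0$ follows from (2) with $\psi(s)=s$. Let $\beta>0$. Let $\mathsf L$ be left multiplication by $Y_i$, and $\mathsf R$ right multiplication by $X_i$. After rescaling $T_1$ and $T_2$, equation (1) reads
$$T_0+\sqrt\beta\,\mathsf RT_1+\sqrt\beta\,\mathsf LT_2=(\mathsf L-\mathsf R)1.$$
The linear map on the left, multiplied by its adjoint, is the invertible operator $\mathsf M=1+\beta(\mathsf L^2+\mathsf R^2)$. The solution of least norm therefore has squared norm $\langle\mathsf M^{-1}(\mathsf L-\mathsf R)1,(\mathsf L-\mathsf R)1\rangle$. Summing over $i$ gives (3).

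Put $u(s)=\beta s^2/(1+\beta s^2)$ and, for $j\ge0$,
$$\phi_{2j}(s)=\frac{u(s)^j}{\sqrt{2\beta}\,(1+\beta s^2)},\qquad\phi_{2j+1}(s)=\frac{s\,u(s)^j}{1+\beta s^2}.$$
Since $(1+\beta s^2)(1+\beta t^2)(1-u(s)u(t))=1+\beta(s^2+t^2)$, we have
$$\sum_j\phi_j(s)\phi_j(t)=\frac{(2\beta)^{-1}+st}{1+\beta(s^2+t^2)}.$$
This equals $(2\beta)^{-1}$ when $s=t$. Hence $\sum_j(\phi_j(s)-\phi_j(t))^2=d(s,t)^2$.

On $[-1,1]$ we have $u\le\beta/(1+\beta)<1$, so $\sum_j\|\phi_j'\|_\infty^2<\infty$. Truncate the sequence and approximate the remaining functions by polynomials in $C^1[-1,1]$. This changes $|\phi(s)-\phi(t)|$ by at most $\varepsilon'|s-t|\le\varepsilon'\sqrt{1+2\beta}\,d(s,t)$, with $\varepsilon'$ as small as we wish. A rescaling gives $\psi$, and (4) follows from (2) and (3). ∎

## Appendix B. Construction of Nonexpansive Filters

**Proposition 1.** *Let $S$ and $H$ be self-adjoint tuples in $\mathcal N$. Assume that*
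$$\|[H,V]\|_2\le\|[S,V]\|_2\tag{8}$$
*for every self-adjoint $V$ in every extension of $\mathcal N$. If $\mathcal N=\mathbb C^{N\times N}$, we may assume instead that (8) holds for all $V\in\mathbb C^{N\times N}$. Then for all $b,\varepsilon>0$ there is a filter $p$ with $\|p(S)-H\|_2\le\varepsilon$ and*
$$\|p(X)-p(X')\|_2\le\|X-X'\|_2$$
*for all self-adjoint tuples $X,X'$ with components of norm at most $b$, in every tracial algebra.*

We first convert (8) into approximate optimality conditions for a quadratic program over positive operators. We then run projected gradient descent on that program, with $X$ as its input. The averaged iterates will be nonexpansive in $X$ after any number of steps, and close to $H$ at $X=S$ after many steps.

For general $\mathcal N$ we use Shlyakhtenko's operator valued semicircular elements [17, Sec. 2]. The result we need is the following.

*Let $\Theta$ be a normal unital completely positive map on $\mathcal N$ with $\tau(\Theta(x)y)=\tau(x\Theta(y))$. Then some extension of $\mathcal N$ contains a self-adjoint $V$ with $\tau(VxVy)=\tau(\Theta(x)y)$ for all $x,y\in\mathcal N$.*

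Expanding the square, such a $V$ satisfies
$$\|[x,V]\|_2^2=2\tau(x^*x)-2\tau(x^*\Theta(x)).\tag{9}$$

### A. Optimality conditions

We give $\mathbb C^{r\times r}\otimes\mathcal N$ the trace $\operatorname{Tr}\otimes\tau$. For $A\in\mathbb C^{r\times r}$ and $C=[C_{uv}]\in\mathbb C^{r\times r}\otimes\mathcal N$, put
$$\Gamma_A(C)=\sum_{u,v}A_{vu}C_{uv}.$$
If $A$ is Hermitian, then $\Gamma_A$ preserves self-adjointness and its adjoint is $Y\mapsto A\otimes Y$.

**Lemma 2.** *Under the hypothesis of Proposition 1, for every $\theta>0$ there are an integer $r$, finitely many Hermitian $r\times r$ matrices $A_i,B_l,R_j,Q$, real numbers $\varrho_j$, self-adjoint $Y_j\in\mathcal N$, and positive $C^\circ,W^\circ\in\mathbb C^{r\times r}\otimes\mathcal N$ such that*
$$\Gamma_{A_i}(C^\circ)=S_i,\qquad\Gamma_{B_l}(C^\circ)=H_l,\qquad\Gamma_{R_j}(C^\circ)=\varrho_j1,\tag{10}$$
$$W^\circ=Q\otimes1-\sum_iA_i\otimes S_i+\sum_lB_l\otimes H_l+\sum_jR_j\otimes Y_j,\tag{11}$$
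*and $\langle W^\circ,C^\circ\rangle\le\theta$.*

*Proof.* Put $J=\frac12\big(\sum_iS_i^2-\sum_lH_l^2\big)$.

*Matrices.* Take $r=N$, and let $C^\circ=\operatorname{vec}(I)\operatorname{vec}(I)^*$ be the Choi matrix of the identity map. Then $\Gamma_A(C^\circ)=A^{\mathsf T}$. Take $A_i=S_i^{\mathsf T}$, $B_l=H_l^{\mathsf T}$, $Q=J^{\mathsf T}$, $R_0=I$, $\varrho_0=1$ and $Y_0=J$. Then (10) holds, and (11) defines
$$W^\circ=\tfrac12\sum_i(S_i^{\mathsf T}\otimes I-I\otimes S_i)^2-\tfrac12\sum_l(H_l^{\mathsf T}\otimes I-I\otimes H_l)^2.$$
Its quadratic form at $\operatorname{vec}(V)$ is $\frac12(\|[S,V]\|_2^2-\|[H,V]\|_2^2)$. Thus $W^\circ\ge0$ and $\langle W^\circ,C^\circ\rangle=0$.

*General case.* We use a separation argument of the kind found in [16]. Normalize $\tau(1)=1$. Let $\mathcal D$ be the algebraic tensor product $\mathcal N\otimes\mathcal N^{\rm op}$, with product $(x\otimes y)(x'\otimes y')=xx'\otimes y'y$. Put
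$$z=J\otimes1+1\otimes J-\sum_iS_i\otimes S_i+\sum_lH_l\otimes H_l.$$
Let $\mathcal C$ be the convex cone of all elements $\sum_kc_k^*c_k+a\otimes1+1\otimes a'$, where $c_k\in\mathcal D$ and $a,a'$ are self-adjoint with trace zero. We claim that $z+\theta1\in\mathcal C$.

The algebra $\mathcal D$ is spanned by unitaries $U$, and $2\pm(U+U^*)=(1\pm U)^*(1\pm U)$. Hence $1$ is an algebraic interior point of $\mathcal C$ in the self-adjoint part of $\mathcal D$. If the claim fails, the Hahn–Banach theorem gives a Hermitian linear functional $\varphi$ with $\varphi\ge0$ on $\mathcal C$, $\varphi(1)=1$ and $\varphi(z)\le-\theta$. The flip $x\otimes y\mapsto y\otimes x$ is an anti-automorphism that preserves $\mathcal C$ and $z$. After averaging, we may assume that it preserves $\varphi$. Since $\varphi$ vanishes on the linear subspaces of $\mathcal C$, we have $\varphi(x\otimes1)=\varphi(1\otimes x)=\tau(x)$.

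For $x\ge0$, the functional $y\mapsto\varphi(x\otimes y)$ is positive and dominated by $\|x\|\tau$. By the Radon–Nikodym theorem, $\varphi(x\otimes y)=\tau(\Theta(x)y)$ for a linear map $\Theta$ on $\mathcal N$. This map is unital, trace preserving and symmetric with respect to $\tau$. It is completely positive, because for $c=\sum_vx_v\otimes y_v$,
$$\sum_{u,v}\tau\big(y_u^*\Theta(x_u^*x_v)y_v\big)=\varphi(c^*c)\ge0.$$
Being positive and trace preserving, it is normal. With $V$ as in (9), we obtain $2\varphi(z)=\|[S,V]\|_2^2-\|[H,V]\|_2^2\ge0$. This contradiction proves the claim.

Consequently there are self-adjoint $a,a'$ with $\tau(a)+\tau(a')=\theta$ and
$$z+a\otimes1+1\otimes a'=\sum_kc_k^*c_k.\tag{12}$$
Write $c_k=\sum_{v=1}^re_v\otimes y_{kv}$, with a common list $e_1,\dots,e_r$ that includes $1$, $J+a$, and all $S_i$ and $H_l$. Define positive matrices by
$$C^\circ_{uv}=e_u^*e_v,\qquad W^\circ_{vu}=\sum_ky_{kv}y_{ku}^*.$$
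The right side of (12) is $\sum_{u,v}C^\circ_{uv}\otimes W^\circ_{vu}$. The functional $x\otimes y\mapsto\tau(xy)$ vanishes on $z$. Applying it to (12) gives $\langle W^\circ,C^\circ\rangle=\theta$.

The linear map $\omega(A)=\Gamma_A(C^\circ)$ preserves adjoints, and its range contains every $e_v$. Choose Hermitian preimages $A_i,B_l,Q,R_0$ of $S_i,H_l,J+a,1$, respectively. Let $(R_j)_{j\ge1}$ be a Hermitian basis of $\ker\omega$. Then (10) holds with $\varrho_0=1$ and $\varrho_j=0$ for $j\ge1$. Put $Y_0=J+a'$. By (12), the self-adjoint element
$$W^\circ-\Big(Q\otimes1-\sum_iA_i\otimes S_i+\sum_lB_l\otimes H_l+R_0\otimes Y_0\Big)$$
is annihilated by $\omega\otimes\mathrm{id}$. It therefore equals $\sum_{j\ge1}R_j\otimes Y_j$ with self-adjoint $Y_j$, which is (11). ∎

### B. An energy inequality

Fix the data of Lemma 2 and a number $\mu>0$. Over any tracial algebra, define on self-adjoint $C$ the map
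$$\mathcal BC=\Big((\Gamma_{A_i}C)_i,\ (\Gamma_{B_l}C)_l,\ (\mu\Gamma_{R_j}C)_j\Big),$$
and write $\Gamma_BC$ for its middle component. Let
$$\alpha^{-1}=\sum_i\|A_i\|_2^2+\sum_l\|B_l\|_2^2+\mu^2\sum_j\|R_j\|_2^2.$$
Then $\mathcal P=I-\alpha\mathcal B^*\mathcal B$ is positive semidefinite, whatever the algebra. Let $y$ be a tuple in the target space of $\mathcal B$ with zero middle component. A *trajectory with input $y$* is a sequence of self-adjoint pairs $(C_t,W_t)$ with
$$C_{t+1}=Z_t+\alpha W_{t+1},\qquad Z_t=C_t-\alpha\big[\mathcal B^*(\mathcal BC_t-y)+Q\otimes1\big].\tag{13}$$

**Lemma 3.** *Suppose two trajectories with inputs $y,y'$ satisfy $\langle C_t-C_t',W_t-W_t'\rangle\le\vartheta$ for $1\le t\le K$. Then*
$$\Big\|\frac1K\sum_{t=1}^K\Gamma_B(C_t-C_t')\Big\|_2^2\le\frac14\|y-y'\|_2^2+\vartheta+\frac{\|C_0-C_0'\|_2^2}{2\alpha K}.$$

*Proof.* Put $\delta_t=C_t-C_t'$ and $v=y-y'$. Subtracting the two recursions gives
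$$\alpha^{-1}\mathcal P(\delta_t-\delta_{t-1})+\mathcal B^*(\mathcal B\delta_t-v)=W_t-W_t'.$$
Take the inner product with $\delta_t$. Since $\mathcal P\ge0$, we have $2\langle\mathcal P(\delta_t-\delta_{t-1}),\delta_t\rangle\ge\langle\mathcal P\delta_t,\delta_t\rangle-\langle\mathcal P\delta_{t-1},\delta_{t-1}\rangle$. Completing the square yields
$$\frac{\langle\mathcal P\delta_t,\delta_t\rangle-\langle\mathcal P\delta_{t-1},\delta_{t-1}\rangle}{2\alpha}+\Big\|\mathcal B\delta_t-\frac v2\Big\|_2^2\le\frac14\|v\|_2^2+\vartheta.$$
The middle component of $\mathcal B\delta_t-v/2$ is $\Gamma_B\delta_t$. Average over $t$, and use $0\le\mathcal P\le I$ and the convexity of the squared norm. ∎

### C. Proof of Proposition 1

Increase $b$ so that it bounds the norms of the $S_i$. For a continuous real function $\sigma$ and a self-adjoint tuple $X$, consider the trajectory defined by (13) and
$$y(X)=\big(2X,\,0,\,(\mu\varrho_j1)_j\big),\qquad C_0=0,\qquad C_{t+1}=\sigma(Z_t).$$
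Thus $W_{t+1}=(\sigma(Z_t)-Z_t)/\alpha$. Put
$$p_\sigma(X)=\frac1K\sum_{t=1}^K\Gamma_BC_t.$$

*Stability.* Suppose that $\sigma$ is nondecreasing and 1-Lipschitz on an interval containing the spectra of all the $Z_t$, $t<K$, for two inputs $X,X'$. On that interval,
$$\big(\sigma(s)-\sigma(s')\big)\big(\sigma(s)-s-\sigma(s')+s'\big)\le0.$$
By (2), the hypothesis of Lemma 3 holds with $\vartheta=0$. Hence
$$\|p_\sigma(X)-p_\sigma(X')\|_2\le\tfrac12\|y(X)-y(X')\|_2=\|X-X'\|_2.\tag{14}$$

*Accuracy.* Take $X=S$ and $\sigma_+(s)=\max(s,0)$. Then $C_t,W_t\ge0$ and $\langle C_t,W_t\rangle=0$ for $t\ge1$. By (10) and (11), the constant sequence $(C^\circ,W^\circ)$ is a trajectory with input
$$y^\circ=\big(2S,\,0,\,(\mu\varrho_j1-Y_j/\mu)_j\big).$$
Positive elements have nonnegative inner products, so $\langle C_t-C^\circ,W_t-W^\circ\rangle\le\langle C^\circ,W^\circ\rangle\le\theta$. Lemma 3 gives
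$$\|p_{\sigma_+}(S)-H\|_2^2\le\frac{\sum_j\|Y_j\|_2^2}{4\mu^2}+\theta+\frac{\|C^\circ\|_2^2}{2\alpha K}.$$
Choose $\theta$, then $\mu$, then $K$, so that the right side is less than $\varepsilon^2$.

*Passage to polynomials.* The linear maps in (13) act only on the factor $\mathbb C^{r\times r}$. There is therefore a constant $c$, independent of the algebra, with $\|Z_t\|\le c(1+\|C_t\|)$ for all inputs with components of norm at most $b$. By induction on $t$, there is a $b'$ with the following property: if $|\sigma(s)|\le|s|$ on $[-b',b']$, then $\|Z_t\|\le b'$ for all $t<K$.

Take polynomials with values in $[0,1]$ on $[-b',b']$ that converge in $L^1$ to the indicator of $(0,b']$. Let $\sigma_n$ be their primitives vanishing at zero. Each $p_{\sigma_n}$ is a bank of self-adjoint non commutative polynomials, and it satisfies (14). Moreover $\sigma_n\to\sigma_+$ uniformly on $[-b',b']$. By continuity of the functional calculus and induction on $t$, we get $p_{\sigma_n}(S)\to p_{\sigma_+}(S)$ in norm. Take $p=p_{\sigma_n}$ with $n$ large. ∎

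## Appendix C. Proofs of the Results on Filters

### A. Proof of Theorem 1

Assume the second condition. Every $L$-stable filter satisfies $\|Up(S)U^*-p(S)\|_2\le L\,D(S,USU^*)$. Letting $p(S)\to H$ gives the first.

Assume the first condition. Fix $\varepsilon\in(0,1)$, take $\Psi$ from Lemma 1, and put $H'=(1-\varepsilon)H/L$. By (4), we have $\|[H',U]\|_2\le\|[\Psi(S),U]\|_2$ for every unitary $U$ in every extension. Taking $U=e^{\mathrm itV}$ and $t\to0$ gives (8) for the pair $\Psi(S),H'$.

Apply Proposition 1 with $b=\max_j\sup_{[-1,1]}|\psi_j|$, and call the resulting filter $p'$. By (4), the filter $p=L\,p'\circ\Psi$ is $L$-stable. It satisfies $\|p(S)-H\|_2\le\varepsilon(L+\|H\|_2)$, and $\varepsilon$ was arbitrary. ∎

### B. Proof of Theorem 2

Put $S=\bigoplus_a\Lambda_a$ and $H=\bigoplus_a\hat H_a$. For a block matrix $V=[V_{ab}]$, let $\mathcal E(V)=\sum_{a,b}\mathcal E_{ab}(V_{ab})$. The form $\|[H,V]\|_2^2$ splits over the same blocks. Hence the right side of (6) is the least $L_*\in[0,\infty]$ such that $\|[H,V]\|_2^2\le L_*^2\mathcal E(V)$ for all $V$.

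*Lower bound.* Suppose $p(S)=H$, and that $p$ has constant $L$ for all small matrix deformations of $S$. By (3) and (5), every unitary matrix $U$ satisfies $D(S,USU^*)^2=\mathcal E(U)=\mathcal E(U-I)$. Taking $U=e^{\mathrm itV}$ and $t\to0$ gives $\|[H,V]\|_2^2\le L^2\mathcal E(V)$ for Hermitian $V$. Both forms are invariant under $V\mapsto V^*$. By the parallelogram law, each is additive over the real and imaginary parts of $V$. The inequality therefore holds for all $V$, and $L\ge L_*$. Since some filter interpolates the data, this also shows that $L_*<\infty$.

*Upper bound.* Let $L>L_*$. The pointwise bound in Lemma 1 gives $\|[\Psi(S),V]\|_2^2\ge(1-\varepsilon)^2\mathcal E(V)$ for all matrices $V$. The preceding proof, with the matrix case of Proposition 1, now gives $L$-stable filters $p$ with $p(S)$ arbitrarily close to $H$.

Fix filters $p^{(1)},\dots,p^{(k)}$ whose values at $S$ form a real basis of the space of all possible responses. Write $H-p(S)=\sum_jc_jp^{(j)}(S)$. The filter $p+\sum_jc_jp^{(j)}$ interpolates exactly, and its constant is at most $L+\sum_j|c_j|\operatorname{Lip}(p^{(j)})$. This tends to $L$ as $p(S)\to H$. ∎

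### C. Proof of Corollary 1

Choose a countable subfamily of the pairs $(\Lambda_a,\hat H_a)$ that is dense among the pairs of each size. By Theorem 2 and a rescaling, there is an $L$-stable filter $p_k$ that matches the first $k$ of them within $1/k$.

Let the first frequency $\Lambda$ have size $n_1$, and let $X$ have size $n$. Comparing $X^{\oplus n_1}$ with $\Lambda^{\oplus n}$ shows that $p_k(X)$ is bounded in $k$. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges uniformly on the shift tuples of each size. The limit is continuous and matches the dense subfamily, so it matches the whole family. ∎

### D. Proof of Corollary 2

For a unitary $U$ in an extension $\tilde{\mathcal N}$, the square of the ratio in Definition 4 is
$$\|[h,U]\|_2^2\Big/\sum_j\|[\lambda(g_j),U]\|_2^2.$$
Let $G$ act on $L^2(\tilde{\mathcal N})$ by conjugation. Write $U=U_0+U_1$, where $U_0$ is invariant and $U_1$ is orthogonal to the invariant vectors. The denominator is at least $\gamma\|U_1\|_2^2$. The vector $U_0$ commutes with $\lambda(G)$, and hence with $\mathcal N$. So the numerator is at most $4\|U_1\|_2^2$ when $\|h\|\le1$. This proves the upper bound.

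For the lower bound, take $\pi$ and $\xi$ as in the definition of $\gamma$. The function $\phi(g)=\operatorname{Re}\langle\pi(g)\xi,\xi\rangle$ is positive definite and symmetric. Thus $\Theta(\lambda(g))=\phi(g)\lambda(g)$ defines a normal unital completely positive map that is symmetric with respect to $\tau$. The element $V$ in (9) satisfies
$$\|[\lambda(g),V]\|_2^2=2-2\phi(g)=\|\pi(g)\xi-\xi\|^2.$$
Taking $U=e^{\mathrm itV}$ and $t\to0$ gives
$$\kappa(\lambda(g))^2\ge\frac{2-2\phi(g)}{\sum_j\|\pi(g_j)\xi-\xi\|^2}.$$
The vector of least norm in the closed convex hull of $\pi(G)\xi$ is invariant, so it is zero. Therefore $\inf_g\phi(g)\le0$, and the lower bound follows. The last assertion follows from Theorem 1. ∎

## Appendix D. Proofs of the Results on Networks

### A. Proof of Theorem 3

Assume the second condition, and use it with $n=kN$. A network acts separately on direct summands and commutes with permutations, and the law of $x$ is invariant under permutations. Hence
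$$\|H^{\oplus k}-PH^{\oplus k}P^{\mathsf T}\|_2\le L\|S^{\oplus k}-PS^{\oplus k}P^{\mathsf T}\|_2+2\sqrt k\,\varepsilon.$$
Letting $\varepsilon\to0$ gives the first condition.

We prove the converse in three steps.

**Step 1: an extension that respects direct sums.** We construct a map $f$ from real symmetric tuples of each size to real matrices of that size. It will be $L$-Lipschitz in each size and satisfy
$$f(S)=H,\qquad f(PXP^{\mathsf T})=Pf(X)P^{\mathsf T},\qquad f(X\oplus Y)=f(X)\oplus f(Y).\tag{15}$$

Let $X^0=S$, and let $X^1,X^2,\dots$ enumerate the rational symmetric tuples of all sizes. For $t\ge2$, put $Z=(X^1\oplus\dots\oplus X^t)^{\oplus Nt}$, and write its size as $Ns$. For $k\ge t$, put $Y=Z\oplus S^{\oplus k}$. By hypothesis, the map
$$PS^{\oplus(s+k)}P^{\mathsf T}\mapsto PH^{\oplus(s+k)}P^{\mathsf T}$$
is well defined and $L$-Lipschitz. Kirszbraun's theorem [8] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Apply it, and average the extension over permutations. We obtain an equivariant $L$-Lipschitz extension $F$.

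Each summand of $Y$ has a type $a\in\{0,\dots,t\}$. By equivariance, the diagonal block of $F(Y)$ at a summand depends only on its type. Call it $G_a$. Likewise, the block between two distinct summands of types $a,b$ is a matrix $G_{ab}$. The Lipschitz bound gives
$$k\|G_0-H\|_2^2+k(k-1)\|G_{00}\|_2^2\le\|F(Y)-H^{\oplus(s+k)}\|_2^2\le L^2\|Z-S^{\oplus s}\|_2^2.$$
The right side does not depend on $k$. Choose $k=k(t)$ so large that $\|G_0-H\|_2$ and $\|G_{00}\|_2$ are at most $1/t$.

For a finite list $\mathbf a$ of types, let $X^{\mathbf a}$ be the corresponding direct sum. Let $G^{\mathbf a}$ be the block matrix assembled from the $G_a$ and $G_{ab}$. Fix lists $\mathbf a,\mathbf b$ of equal total size, and a permutation $P$ of that size. For large $t$, the tuple $Y$ contains disjoint copies of $X^{\mathbf a}$ and $X^{\mathbf b}$. Let $\Pi$ exchange these copies by means of $P$ and fix all other nodes. Then
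$$\|Y-\Pi Y\Pi^{\mathsf T}\|_2^2=2\|X^{\mathbf a}-PX^{\mathbf b}P^{\mathsf T}\|_2^2,$$
$$\|F(Y)-\Pi F(Y)\Pi^{\mathsf T}\|_2^2\ge2\|G^{\mathbf a}-PG^{\mathbf b}P^{\mathsf T}\|_2^2.$$
Therefore
$$\|G^{\mathbf a}-PG^{\mathbf b}P^{\mathsf T}\|_2\le L\|X^{\mathbf a}-PX^{\mathbf b}P^{\mathsf T}\|_2.\tag{16}$$

Apply (16) with $\mathbf a$ consisting of $qN$ copies of $a$ and $qN$ copies of $b$, and with $\mathbf b$ consisting of zeros. For $q=1$ it shows that $G_a$ and $G_{ab}$ are bounded as $t\to\infty$. Pass to a diagonal subsequence along which they all converge, and keep the same names for the limits. The limits satisfy (16), $G_0=H$ and $G_{00}=0$. For general $q$, the same lists now give
$$qN\|G_{ab}\|_2\le\|G^{\mathbf a}\|_2=O(\sqrt q).$$
Hence every $G_{ab}$ is zero, and $G^{\mathbf a}$ is block diagonal.

Define $f(PX^{\mathbf a}P^{\mathsf T})=PG^{\mathbf a}P^{\mathsf T}$. By (16), this is well defined and $L$-Lipschitz on a dense set in each size. Its continuous extension satisfies (15).

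**Step 2: approximation by connected polynomials.** We may assume $n\ge N$. It is enough to consider exactly $n$ nodes, since adding isolated nodes does not change the output of a network on the original nodes. By (15), $f(S\oplus0)=H\oplus f(0)$.

Regard the entries $[X_i]_{uv}$ with $u\le v$ as coordinates. Let $\Omega$ be the cube on which they lie in $[-1,1]$. It contains all real shift tuples. Call a matrix valued map $g$ *local* if, whenever $X$ has no nonzero entry between a node set $I$ and its complement, the same is true of $g(X)$, and the $I\times I$ block of $g(X)$ depends only on that of $X$. By (15), $f$ is local.

Let $\operatorname{sh}$ apply $s\mapsto\operatorname{sign}(s)\max(|s|-\delta,0)$ to each coordinate. Let $\xi$ have independent coordinates with a common smooth density supported in $[-\delta,\delta]$. The map
$$f_\delta(X)=\mathbb E\,f(\operatorname{sh}(X+\xi))$$
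is smooth, equivariant and $L$-Lipschitz. It is local, because zero coordinates of $X$ remain zero in $\operatorname{sh}(X+\xi)$. It converges uniformly to $f$ as $\delta\to0$.

For a set $E$ of coordinates, let $X|_E$ be obtained by setting the other coordinates to zero. Put
$$g_E(X)=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}g(X|_{E'}),\qquad\text{so that}\qquad g=\sum_Eg_E.$$
View $E$ as a set of labeled edges and loops. Define $[\mathcal Lg]_{uv}$ as the sum of $[g_E]_{uv}$ over those $E$ that, together with the vertices $u$ and $v$, form a connected graph. The operator $\mathcal L$ is bounded on $C^1(\Omega)$.

It also fixes every local map $g$. Indeed, suppose that the graph is disconnected, and let $I$ be the component of $u$. If $v\notin I$, every term of $[g_E]_{uv}$ vanishes. If $v\in I$, some edge of $E$ lies outside $I$, and the terms with and without that edge cancel.

Approximate $f_\delta$ in $C^1(\Omega)$ by a polynomial map in the coordinates, apply $\mathcal L$, and average over permutations. Both operations are bounded and fix $f_\delta$. For every $\varepsilon'>0$ we thus obtain a polynomial map $g$ that is $(L+\varepsilon')$-Lipschitz and within $\varepsilon'$ of $f$ on $\Omega$.

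On polynomials, $g_E$ collects the monomials whose support is exactly $E$. So our $g$ is a finite linear combination of the equivariant polynomials (cf. [19])
$$[g_{\mathcal G}(X)]_{uv}=\sum_{\substack{\phi:V(\mathcal G)\hookrightarrow[n]\\ \phi(o)=u,\ \phi(o')=v}}\ \prod_{(a,b,i)\in E(\mathcal G)}[X_i]_{\phi(a)\phi(b)}.$$
Here $\mathcal G$ is a connected multigraph, possibly with loops. Its edges carry labels $i\in\{1,\dots,m\}$, and it has two marked vertices $o,o'$, which may coincide.

**Step 3: implementation.** We use the values of the input to identify the nodes, in the manner of random node initialization [18]. Choose Lipschitz functions $\chi_1,\dots,\chi_R:\mathbb R\to[0,1]$ with disjoint compact supports that avoid zero. Call $x$ *good* if there are distinct $r_1,\dots,r_n$ with $\chi_{r_u}(x_u)=1$ for all $u$. By using many short intervals, we can make the probability that $x$ is good as close to one as we wish.

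Given $\mathcal G$, choose a spanning tree. For each remaining edge, including loops, replace one endpoint by a new leaf. This produces a tree $\mathcal T$, rooted at $o$, and a surjection $\varpi:V(\mathcal T)\to V(\mathcal G)$ that sends each new leaf to the vertex it replaced.

For an injection $c:V(\mathcal G)\to[R]$, let $\zeta_a$ be the signal $\chi_{c(\varpi a)}(x)$, multiplied pointwise by $x$ when $a=o'$. Compute, from the leaves to the root,
$$z_a=\zeta_a\odot\bigodot_{b\text{ child of }a}X_{i(a,b)}z_b,$$
where $\odot$ is the pointwise product and $i(a,b)$ is the label of the edge. Let $\Phi_{\mathcal G}(X,x)$ be the sum of $z_o$ over all $c$.

These signals are bounded uniformly over $x\in\mathbb R^n$ and $X\in\Omega$. On bounded inputs a product is computed exactly by $st=\frac14((s+t)^2-(s-t)^2)$, using the nonlinearity $\min(s^2,B)$ with $B$ large. The identity is also an admissible nonlinearity, so features can be carried across layers. Hence $\Phi_{\mathcal G}$ is computed by a network for all $X\in\Omega$.

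Expanding the recursion gives
$$[\Phi_{\mathcal G}(X,x)]_u=\sum_{\substack{\phi:V(\mathcal T)\to[n]\\ \phi(o)=u}}w_\phi(x)\,x_{\phi(o')}\prod_{(a,b,i)\in E(\mathcal T)}[X_i]_{\phi(a)\phi(b)},$$
$$w_\phi(x)=\sum_c\prod_{a\in V(\mathcal T)}\chi_{c(\varpi a)}(x_{\phi(a)}).$$
Since the supports are disjoint, at most one $c$ contributes, so $0\le w_\phi\le1$. For good $x$, the weight is $1$ if $\phi=\phi'\circ\varpi$ with $\phi'$ injective, and $0$ otherwise. Thus $\Phi_{\mathcal G}(X,x)=g_{\mathcal G}(X)x$ for good $x$.

Let $\Phi$ be the linear combination of the $\Phi_{\mathcal G}$ that corresponds to $g$. For good $x$ we have $\Phi(X,x)=g(X)x$ on all of $\Omega$. For every $x$, the map $X\mapsto\Phi(X,x)-g(X)x$ has supremum and Lipschitz constant at most $C\|x\|$ on $\Omega$. Because $0\le w_\phi\le1$, the constant $C$ does not depend on $R$ or on the $\chi_r$.

Choose the $\chi_r$ so that $C^2\,\mathbb E[\|x\|^2\mathbf 1_{x\text{ not good}}]\le\varepsilon'^2$. Then $\Phi$ is $(L+2\varepsilon',n)$-stable and $\|\Phi(S,x)-Hx\|_{\rm rms}\le2\varepsilon'$. Multiplying the output by $L/(L+2\varepsilon')$ and taking $\varepsilon'$ small completes the proof. ∎

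### B. Proof of Corollary 3

Split $P$ into block columns $V_1,\dots,V_k$ of width $N$. The block columns of $[H^{\oplus k},P]$ are $H^{\oplus k}V_j-V_jH$, and similarly for $S$. Let $\mathcal J$ be the set of $j$ with $S^{\oplus k}V_j\ne V_jS$. The assumption on the entries gives $\|[S^{\oplus k},P]\|_2^2\ge w^2|\mathcal J|$.

For $j\notin\mathcal J$ we have $H^{\oplus k}V_j=V_jH$, since $H$ is a polynomial in $S$. As $\sum_j\|H^{\oplus k}V_j\|_2^2=k\|H\|_2^2$, it follows that
$$\sum_{j\in\mathcal J}\|H^{\oplus k}V_j\|_2^2=|\mathcal J|\,\|H\|_2^2=\sum_{j\in\mathcal J}\|V_jH\|_2^2.$$
The triangle inequality gives $\|[H^{\oplus k},P]\|_2\le2|\mathcal J|^{1/2}\|H\|_2$. ∎
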